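\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Imb}{Imb}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\R}{\mathbb R}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\allowdisplaybreaks

\begin{document}

\begin{center}
\Large\textbf{Efficient estimation of subgroup treatment effects when the transportable effect measure is unknown}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
To carry treatment effects to a target population with a different baseline risk, investigators must name the conditional effect measure that the populations share. The risk difference, risk ratio and odds ratio give different answers, and there is no agreement on which to use. We show that with multi-source data the choice can be left open. Suppose that some effect measure, an unknown smooth function of the two conditional risks, is transportable. Two trials then identify subgroup treatment effects in a target population where only control outcomes are observed, provided that their baseline risks vary separately with the covariates and cover those of the target. More generally, if the populations share an unknown $k$-parameter relation between treated and baseline risk, then $k+1$ trials suffice and $k$ do not. We find all influence functions and show that root-$n$ estimation requires a chi-square overlap condition. Under smoothness and support conditions, we construct an estimator that attains the semiparametric efficiency bound whenever this overlap condition holds. Its regression functions may be fitted by any method that converges slightly faster than $n^{-1/4}$. We also obtain simultaneous confidence bands and the exact variance cost of not knowing the effect measure, which can be zero.
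\end{abstract}

\noindent{\it Keywords:} Balancing weights; baseline risk; causal inference; effect measure; multi-source data; semiparametric efficiency; transportability.

\section{Introduction}

Any use of several studies to learn about subgroups of a target population rests on an assumption about what the populations have in common. \citet{wang2024a}, building on \citet{dahabreh2023}, obtained efficient estimators of subgroup effects when potential outcomes are exchangeable across sources given covariates. They noted that a common conditional mean difference is enough for identification, and closed by pointing to relative measures as an alternative. When baseline risk differs between populations, these alternatives disagree. A treatment that lowers a risk of $0.4$ to $0.2$ will lower a risk of $0.8$ to $0.60$, $0.40$ or $0.73$, according as the risk difference, the risk ratio or the survival ratio is transportable. The choice has long been disputed \citep{huitfeldt2021,colnet2023}, and a wrong choice generally makes an estimator inconsistent.

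Estimation is now well developed once the measure is given. There are results for ratio measures \citep{dahabreh2022,wang2024b}, for multiple source trials \citep{su2024}, for an arbitrary specified measure \citep{boughdiri2025}, and for arbitrary specified conditional functionals \citep{xu2026}. \citet{spiegelman2017} urged that the data should decide between ratios and differences. The closest work on learning a scale nonparametrically concerns additive regression with an unknown link \citep{horowitz2001,jacho2010}. There the unknown is a function of one variable, and it is identified because different components depend on different covariates. Here the effect measure is an unknown function of two variables, and the effect and every baseline risk may depend on all the covariates. To our knowledge, neither identification nor efficient estimation of transported effects has been established in this setting.

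The reason that multi-source data can help is simple. At each covariate value, two trials provide two pairs of baseline and treated risks. If some measure is transportable, both pairs lie on one of its contours. As the covariates vary, the pairs link up and trace out the contours, and the contours are all that is needed to transport an effect.

Estimation is harder. The contours are functions of regression functions that are themselves estimated slowly. The target may be connected to the trials only through long chains of covariate values. Moreover, the efficient weights solve an integral equation and need not be bounded or smooth.

In this paper, we prove identification (Theorem~\ref{thm:id}), find the efficiency bound and the exact condition for it to be finite (Theorem~\ref{thm:if}), and construct an estimator that attains it (Theorem~\ref{thm:main}). The results cover internal and external target populations, and allow the populations to share something weaker than a single effect measure. The estimator adapts minimum-variance balancing weights \citep{zubizarreta2015,hirshberg2021}, with balance imposed over a confidence set of effect measures. The main technical step, Lemma~\ref{lem:flat}, shows that this nonlinear set is flat to second order.

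\section{Estimating subgroup treatment effects for an internal or external target population}

We observe independent copies of $O=(Y,S,A,X)$, with outcome $Y\in[0,1]$, source $S\in\{0,1,\ldots,m\}$, treatment $A\in\{0,1\}$, and covariates $X$ of any dimension. Sources $1,\ldots,m$ contain both treatments. We call them trials, although unconfounded observational studies are allowed. Source $0$ is an external sample in which everyone receives the control treatment and the outcome is recorded, as in \citet{wang2024b}. It may be absent if the target is one of the trials.

For each observed cell $(a,s)$, let
\[
\pi_{as}=\Pr(A=a,S=s\mid X),\quad \mu_{as}=\E(Y\mid X,A=a,S=s),\quad \sigma^2_{as}=\Var(Y\mid X,A=a,S=s).
\]
Without subscripts, these symbols denote vectors indexed by the cells. With $Y^a$ the potential outcome under treatment $a$, define the baseline and treated risks
\[
U_s=\E(Y^0\mid X,S=s),\qquad V_s=\E(Y^1\mid X,S=s).
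\]
All these quantities are functions of $X$. We regard them as random variables under the pooled law of $X$, and write $\|\cdot\|_p$ for the $L_p$ norm.

Fix a target $t\in\{0,\ldots,m\}$ and a subgroup $\{\wt X=\wt x\}$ of positive probability, where $\wt X$ is a discrete function of $X$. The target is external if $t=0$ and internal otherwise. Put $B=I(\wt X=\wt x,S=t)$, $\kappa=1/\E(B)$, $\lambda=\kappa\E(B\mid X)$ and $\tau=V_t-U_t$. The parameter of interest is
\[
\psi=\E(Y^1-Y^0\mid \wt X=\wt x,S=t)=\E(\lambda\tau).
\]

\subsection{Identification}

Fix an integer $1\le k\le m$ and a small $\delta>0$. Let $\mathcal U$ be the set of $\bu\in[\delta,1-\delta]^k$ whose coordinates are at least $\delta$ apart. An \emph{effect family of order $k$} is a $C^2$ function $G:(0,1)\times\R^k\to\R$ such that, for every $\bu\in\mathcal U$, the map
\[
\theta\mapsto\big(G(u_1,\theta),\ldots,G(u_k,\theta)\big)
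\]
is a diffeomorphism of $\R^k$. We denote its Jacobian by $J_G(\bu,\theta)$ and its inverse by $\Theta_G(\bu,\cdot)$. Thus $u\mapsto G(u,\theta)$ gives treated risk as a function of baseline risk, and exactly one such curve passes through $k$ given points. The definition combines the effect functions of \citet{huitfeldt2021} with the $k$-parameter families of \citet{tornheim1950}.

Order one covers every smooth effect measure $\Gamma(u,v)$ with $\partial_v\Gamma>0$. One solves $\Gamma(u,v)=\theta$ for $v$, after extending $\Gamma$ to have slope one in $v$ away from the range of risks that occur. Order two includes $G=\theta_1u+\theta_2(1-u)$, which corresponds to the transition parameters of \citet{huitfeldt2018}. It also includes any regression of treated risk on baseline risk that is linear after unknown monotone transformations of the two risks.

We use the following assumptions.

\smallskip\noindent\textit{A1. Consistency:} $Y=Y^A$.

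\smallskip\noindent\textit{A2. No confounding within sources:} $Y^a$ is independent of $A$ given $(X,S)$, for $a=0,1$.\\
Hence $U_s=\mu_{0s}$ for all $s$, and $V_s=\mu_{1s}$ for $s\ge1$.

\smallskip\noindent\textit{A3. Positivity and separation:} for some $\varepsilon>\delta$, all $\pi_{as}$ and $\sigma^2_{as}$ are at least $\varepsilon$, and all $U_s$ and $V_s$ lie in $[\varepsilon,1-\varepsilon]$. If $k\ge2$, then also $|U_i-U_j|\ge\varepsilon$ for $1\le i<j\le\min(m,k+1)$.

\smallskip\noindent\textit{A4. Transportability in an unknown family:} there are an effect family $G$ of order $k$ and a measurable function $\theta=\theta(X)$ such that $V_s=G(U_s,\theta)$ for all $s$.\\
Neither $G$ nor $\theta$ is known. With $k=1$, this is implied by transportability of the potential outcome means, or of any one of the usual measures. It can also hold when all of those fail. For example, suppose that the risk is $\operatorname{expit}\{b_s(X)+a\theta(X)+Z\}$, where $Z$ is an unmeasured prognostic factor independent of $(X,S)$. Then $V_s=\Lambda\{\Lambda^{-1}(U_s)+\theta\}$ for the unknown function $\Lambda(b)=\E\operatorname{expit}(b+Z)$.

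\smallskip\noindent\textit{A5. Separate variation of baseline risks:} $m\ge k+1$, and there is a constant $C_0$ such that every square-integrable $f=f(X)$ satisfies
\[
\E\Var(f\mid\theta)\le C_0\sum_{j=1}^{k+1}\E\Var(f\mid\theta,\bU_{-j}),\qquad \bU_{-j}=(U_i:1\le i\le k+1,\ i\ne j).
\]
By conditioning, it suffices to check functions of $(\theta,U_1,\ldots,U_{k+1})$. For $k=1$, the assumption says that the maximal partial correlation of $U_1$ and $U_2$ given $\theta$ is less than one. By the Efron--Stein inequality, it holds if the conditional density of $(U_1,\ldots,U_{k+1})$ given $\theta$ is within constant factors of a product density. It is a quantitative form of measurable separability \citep{florens1990}. Some such condition is needed. If $m=2$, $G=u+\theta$ and $U_2-U_1$ equals a nonzero constant $b$, then $u+\theta+r\sin(2\pi u/b)$ fits the trials equally well.

To state the last assumption, define laws $Q$ and $Q_t$ of the pair (baseline risk, effect) in the trials and in the target subgroup by
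\[
\int h\,dQ=\frac1m\sum_{s=1}^m\E h(U_s,\theta),\qquad \int h\,dQ_t=\E\{\lambda h(U_t,\theta)\}.
\]

\noindent\textit{A6. Overlap in baseline risk:} $Q_t\ll Q$ and $\int(dQ_t/dQ)^2\,dQ<\infty$.\\
This is automatic for an internal target. It does not require the target to resemble any trial at the same covariate value.

\begin{theorem}[Identification without choosing an effect measure]\label{thm:id}
Suppose that A1 through A4 hold.
\begin{enumerate}
\item[(i)] If A5 holds and $Q_t\ll Q$, then $\psi$ is identifiable. Every counterfactual law that satisfies A1 through A4, with any family of order $k$, and has the same observed data law gives the same $\tau$ almost surely on the subgroup.
\item[(ii)] If $m=k$ and $\Pr(U_0\notin\{U_1,\ldots,U_k\})>0$, there is a subgroup of the external population whose treatment effect is not identifiable.
\item[(iii)] If $t=0$ and $Q_0$ has mass outside the support of $Q$, then $\psi$ is not identifiable.
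\end{enumerate}
\end{theorem}

\noindent The proof is in Web Appendix B. A known family of order $k$ can be used with $k$ trials, so leaving the family unspecified costs exactly one further trial.

\subsection{Estimation}\label{sec:est}

Write $g_s=\partial_uG(U_s,\theta)$, let $\dot G_s=\partial_\theta G(U_s,\theta)$ be a row vector, and put
\[
R_{as}=I(A=a,S=s)(Y-\mu_{as})/\pi_{as}.
\]
Call square-integrable functions $w=(w_1,\ldots,w_m)$ of $X$ \emph{balancing weights} if
\begin{align}
\sum_{s=1}^m w_s\dot G_s&=\lambda\dot G_t\quad\text{almost surely},\label{W1}\\
\E\Big\{\sum_{s=1}^m w_s\,h(U_s,\theta)\Big\}&=\E\{\lambda h(U_t,\theta)\}\quad\text{for all bounded measurable }h.\label{W2}
\end{align}
The weights may be negative. Condition \eqref{W1} would be needed even if $G$ were known. Condition \eqref{W2} asks the weighted trials to reproduce the target's joint distribution of baseline risk and effect. Taking $h=G-u$ in it gives the weighting formula $\psi=\E\{\sum_s w_s(V_s-U_s)\}$. Define
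\begin{equation}\label{IF}
\Psi_w=\kappa B(\tau-\psi)+\lambda(g_t-1)R_{0t}+\sum_{s=1}^m w_s(R_{1s}-g_sR_{0s}).
\end{equation}
Influence functions and efficiency refer to the submodels of Web Appendix C. These perturb $G$, $\theta$, the baseline risks and all remaining parts of the data law.

\begin{theorem}[Efficient influence function]\label{thm:if}
Suppose that A1 through A4 hold.
\begin{enumerate}
\item[(i)] The influence functions of $\psi$ are exactly the $\Psi_w$ with $w$ balancing. If there are any, the efficient one is $\Psi_{w^*}$, where $w^*$ is the unique balancing minimizer of $\E(\Psi_w^2)$. It remains efficient when $\Pr(A=1\mid X,S)$ is known.
\item[(ii)] Under A5, balancing weights exist if and only if A6 holds.
\item[(iii)] If A6 fails, then for every $K$ there is a submodel $\{P_r\}$ through the true law such that every estimator $\wh\psi$ based on $n$ observations satisfies
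\[
\liminf_{n\to\infty}\ \max_{r\in\{0,\,n^{-1/2}\}}P_r\big(\sqrt n\,|\wh\psi-\psi_r|>K\big)\ge1/4.
\]
In particular, no regular root-$n$ estimator exists.
\end{enumerate}
\end{theorem}

\noindent The proof is in Web Appendix C.

The parameter $\theta$ is at best determined up to relabeling, so we base estimation on the \emph{transport map}
\[
T_G(u,\bu,\bv)=G\{u,\Theta_G(\bu,\bv)\},
\]
a function of $D=2k+1$ variables. Put $\bU=(U_1,\ldots,U_k)$, $\bV=(V_1,\ldots,V_k)$ and $\xi_s=(U_s,\bU,\bV)$. With $T=T_G$ the true map, A4 says that $V_s=T(\xi_s)$.

For an integer $\beta$ and a constant $L$, let $\mathcal G(\beta,L)$ consist of the $C^\beta$ effect families $H$ of order $k$ such that
\[
|\partial^\alpha H(u,\theta)|\le L(1+|\theta|)\quad(|\alpha|\le\beta),\qquad \|J_H(\bu,\theta)^{-1}\|\le L,
\]
for all $u\in[\delta,1-\delta]$, $\bu\in\mathcal U$ and $\theta$. Every infinitely differentiable effect measure belongs to this class for large $L$. We take a valid $\varepsilon$ in A3 as known. It confines all $\xi_s$ to a known compact subset of $\Omega=(\delta,1-\delta)\times\operatorname{int}\mathcal U\times(0,1)^k$. From now on, each $T_H$ is multiplied by one fixed smooth cutoff that has compact support in $\Omega$ and equals one near that subset. It is then defined on all of $\R^D$. Let $\mathcal T=\{T_H:H\in\mathcal G(\beta,L)\}$.

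For $T'\in\mathcal T$, define the following functions of the vector $\mu$:
\[
F_*(\mu;T')=T'(\xi_t)-U_t,\qquad F_s(\mu;T')=V_s-T'(\xi_s)\quad(k<s\le m).
\]
These are the effect that $T'$ predicts in the target and its prediction error in trial $s$. Their gradients are taken in $\mu$. We split the data into three independent samples of size $n$, and write $\Pn$ for the average over the sample in use.

\smallskip\noindent\textit{Step 1.} On the first sample, obtain $\wh\mu$, $\wh\pi$ and $\wh\sigma^2$ by any method. Define $\wh\xi_s$ and $\wh R$ by substitution, and let $\wh\Sigma=\operatorname{diag}(\wh\sigma^2_{as}/\wh\pi_{as})$.

\smallskip\noindent\textit{Step 2.} On the second sample, form the corrected errors $Z_s(T')=F_s(\wh\mu;T')+\nabla F_s(\wh\mu;T')^\top\wh R$. Retain the maps that pass a cumulative residual check of the kind used by \citet{stute1997}:
\[
\wh{\mathcal T}=\Big\{T'\in\mathcal T:\ \max_{s>k}\sup_{y\in\R^D}\big|\Pn\{I(\wh\xi_s\le y)Z_s(T')\}\big|\le n^{-1/2}\log n\Big\}.
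\]
Let $\wh T$ be any measurably chosen member. Let $\wh\kappa=1/\Pn B$ and $\wh\lambda=\wh\kappa I(\wt X=\wt x)\sum_a\wh\pi_{at}$.

\smallskip\noindent\textit{Step 3.} On the third sample, assign to each observation a vector of weights $W=(W_s)_{s>k}$. For a function $\Delta$ on $\R^D$, define
\begin{align*}
\Imb(W,\Delta)&=\Pn\Big\{\wh\lambda\Delta(\wh\xi_t)-\sum_{s>k}W_s\Delta(\wh\xi_s)\Big\},\\
\wh c(W)&=\wh\lambda\nabla F_*(\wh\mu;\wh T)+\sum_{s>k}W_s\nabla F_s(\wh\mu;\wh T).
\end{align*}
Let $\wh W$ solve the convex program
\begin{equation}\label{prog}
\text{minimize }\ \Pn\{\wh c(W)^\top\wh\Sigma\,\wh c(W)\}\quad\text{subject to}\quad\sup_{T'\in\wh{\mathcal T}}|\Imb(W,T'-\wh T)|\le\frac{n^{-1/2}}{\log n}.
\end{equation}
The estimator is
\begin{equation}\label{est}
\wh\psi=\frac{\Pn\{BF_*(\wh\mu;\wh T)\}}{\Pn B}+\Pn\Big\{\sum_{s>k}\wh W_sF_s(\wh\mu;\wh T)+\wh c(\wh W)^\top\wh R\Big\}.
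\end{equation}
We set $\wh\psi=0$ if any step is undefined. In words, the weights minimize the variance subject to removing the bias under every effect family that the trials have not ruled out.

\subsection{Asymptotic theory}

\subsubsection{Asymptotic properties of the pointwise estimator}

Let $\gamma_n=n^{-1/4}/\log n$, and let $K_s$ be the support of $\xi_s$. We impose three regularity conditions.
\begin{enumerate}
\item[(a1)] The entries of $\wh\mu$ lie in $[0,1]$, and those of $\wh\pi$ and $\wh\sigma^2$ lie in $[\varepsilon,1]$. Moreover, $\|\wh\mu-\mu\|_4+\|\wh\pi-\pi\|_4=O_p(\gamma_n)$ and $\|\wh\sigma^2-\sigma^2\|_2=o_p(1)$.
\item[(a2)] There are $\nu\ge D$ and $c_0>0$ with the following property for each $s>k$. Every ball of radius $r\le1$ centered in $K_s$ contains a ball of radius $c_0r$ on which the law of $\xi_s$ is at least $c_0r^\nu$ times the uniform probability measure on that smaller ball.
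\item[(a3)] $\beta\ge2\nu+4$, and $G\in\mathcal G(\beta,L')$ for some $L'<L$.
\end{enumerate}
Condition (a2) allows densities that vanish polynomially at the boundary of their support. Both A5 and (a2), with $\nu=D$, hold if $m=k+1$ and $(U_1,\ldots,U_{k+1},\theta)$ is distributed on a box with a density bounded above and away from zero. Condition (a3) concerns the effect family only. No smoothness or boundedness of $w^*$ is assumed.

\begin{theorem}[Efficient estimation]\label{thm:main}
If A1 through A6 and (a1) through (a3) hold, then
\[
\wh\psi-\psi=\Pn(\Psi_{w^*})+o_p(n^{-1/2}),
\]
where the average is over the third sample. Let $\bar\psi$ be the mean of the three estimators obtained by rotating the samples, and let $N=3n$. Then
\[
\sqrt N(\bar\psi-\psi)\rightsquigarrow\mathcal N\{0,\E(\Psi_{w^*}^2)\},
\]
and $\bar\psi$ is regular and semiparametrically efficient.
\end{theorem}

\noindent The proof is in Web Appendices D and E. Together, Theorems~\ref{thm:if} and~\ref{thm:main} give a dichotomy. Under the other assumptions, either A6 holds and $\bar\psi$ is efficient, or A6 fails and no regular root-$n$ estimator exists.

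Condition (a2) requires the effect $\theta$ to vary, and it cannot simply be deleted. Suppose that $k=1$, $t=0$ and $\theta$ equals a constant $\theta_0$. For every smooth $b>0$, the family $G\{u,\theta_0+b(u)(\theta-\theta_0)\}$ describes the same law. An influence function valid for all these families would, by \eqref{W1}, have weights with $\sum_sw_sb(U_s)\dot G_s=\lambda b(U_0)\dot G_0$ for all $b$. This is impossible if $U_0\notin\{U_1,\ldots,U_m\}$ on a part of the subgroup with positive probability.

\subsubsection{Simultaneous confidence bands}

Since all subgroups contribute to learning the effect measure, the estimators for disjoint subgroups are generally correlated. Their covariance can be estimated from
\[
\wh\Psi=\wh\kappa B\{F_*(\wh\mu;\wh T)-\wh\psi\}+\wh c(\wh W)^\top\wh R,
\]
computed for each observation in the rotation that places it in the third sample.

\begin{corollary}\label{cor:band}
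Let $\psi_1,\ldots,\psi_d$ be the effects for a fixed list of targets and subgroups, each satisfying the conditions of Theorem~\ref{thm:main}. Let $\wh\Upsilon_{ij}$ be the average of $\wh\Psi_i\wh\Psi_j$ over all $N$ observations. Let $\wh z$ be the $(1-\alpha)$-quantile of $\max_j|\mathcal Z_j|/\wh\Upsilon_{jj}^{1/2}$ for $\mathcal Z\sim\mathcal N(0,\wh\Upsilon)$. Then the intervals $\bar\psi_j\pm\wh z(\wh\Upsilon_{jj}/N)^{1/2}$ have simultaneous coverage tending to $1-\alpha$.
\end{corollary}

\noindent The proof is in Web Appendix F.

\section{The cost of not knowing the effect measure}

We now compare $\bar\psi$ with the best estimator available to an analyst who is told the true family. Let $w^\circ$ minimize $\E(\Psi_w^2)$ subject to \eqref{W1} alone, and put $\omega_s=\sigma_{1s}^2/\pi_{1s}+g_s^2\sigma^2_{0s}/\pi_{0s}$.

\begin{corollary}\label{cor:cost}
Suppose that A1 through A6 hold.
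\begin{enumerate}
\item[(i)] The efficiency bound with $G$ known is $\E(\Psi_{w^\circ}^2)$. The bound with $G$ unknown exceeds it by $\E\{\sum_s\omega_s(w_s^*-w_s^\circ)^2\}$, which is zero exactly when $w^\circ$ satisfies \eqref{W2}.
\item[(ii)] Let $k=1$, $G=u+\theta$, $t=0$ and $\lambda=1$. Suppose that all $\omega_s$ equal a constant $\omega$, and that $U_1,\ldots,U_m$ are independent and identically distributed given $\theta$. Then
\[
\E(\Psi_{w^*}^2)=\kappa\Var(\theta)+\frac{\omega}{m}+\frac{\omega}{m-1}\int\Big(\frac{dQ_0}{dQ}-1\Big)^2dQ,
\]
and the first two terms are the bound with $G$ known.
\end{enumerate}
\end{corollary}

\noindent The proof is in Web Appendix F. The last term displays both the need for a second trial and the role of overlap. It vanishes when $Q_0=Q$. In that case nothing is lost asymptotically by leaving the measure unspecified, even though the target's baseline risk may differ from that of every trial at almost every covariate value.

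\section{Discussion}

Differences in baseline risk between trials make the choice of an effect measure consequential. We have shown that the same differences can make the choice unnecessary. When they are rich enough, the assumption that some measure is transportable supports identification, efficient estimation and simultaneous inference for subgroup effects.

Several limitations remain. The part of A4 that concerns an external target cannot be tested. Although A4 is weaker than transportability of a named measure, A5 and (a2) are additional requirements on the trials. With smooth risk functions they call for at least $2k+1$ continuous covariates, and they exclude trials whose baseline risks differ only by an intercept. Our limit theory is for a fixed data law, and we expect it to be a poor guide when A5 nearly fails. The constants $k$, $\beta$, $L$ and $\varepsilon$ are supplied by the analyst, and we do not claim double robustness. Finally, the results are theoretical. Step 3 is convex in the weights, but evaluating its constraint requires a search over a nonconvex class of maps, and we have not studied numerical performance.

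\clearpage
\begin{center}\large\textbf{Supplementary material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Web Appendix A\quad Preliminary results}

Constants $C$ may depend on the true law and on the fixed tuning constants, but not on $n$ or on the member of $\mathcal G=\mathcal G(\beta,L)$ under consideration. Expectations and norms of fitted functions are over a new observation. We write $C_c^\infty$ for the smooth compactly supported functions on $(0,1)\times\R^k$.

By the inverse function theorem, $\Theta_G$ is jointly $C^2$ on $\operatorname{int}\mathcal U\times\R^k$. Under A3 and A4, $\theta=\Theta_G(\bU,\bV)$ is therefore bounded. So are $g_s$, $\dot G_s$ and, when $m>k$, $J_G(\bU_{-j},\theta)^{-1}$. The vector $\bV_{-j}$ is defined in the same way as $\bU_{-j}$, and it is a function of $(\theta,\bU_{-j})$.

\begin{lemma}\label{lem:basic}
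(i) If $G$ is an effect family and $h\in C_c^\infty$, then $G+rh$ is an effect family for small $|r|$, and $T_{G+rh}(\xi)$ is jointly $C^2$ in $(r,\xi)$. Under (a3), $G+rh\in\mathcal G$ for small $|r|$.

(ii) Let $\xi=(u,\bu,\bv)$ be a point near which the cutoff equals one. Put $\theta=\Theta_G(\bu,\bv)$ and $l=\partial_\theta G(u,\theta)J_G(\bu,\theta)^{-1}$. Then
\begin{gather}
\partial_uT_G=\partial_uG(u,\theta),\qquad\partial_{v_j}T_G=l_j,\qquad\partial_{u_j}T_G=-l_j\,\partial_uG(u_j,\theta),\label{grad}\\
\dot T_h(\xi):=\partial_rT_{G+rh}(\xi)\big|_{r=0}=h(u,\theta)-\sum_{j=1}^kl_jh(u_j,\theta).\label{Tdot}
\end{gather}

(iii) For $H\in\mathcal G$, the map $\Theta_H(\bu,\cdot)$ is $L$-Lipschitz. Uniformly over $\mathcal G$, it is bounded on $[0,1]^k$, and the derivatives of $T_H$ of order at most $\beta$ are bounded.
\end{lemma}

\begin{proof}
(i) The Jacobian changes only on a compact set of $(\bu,\theta)$, so it remains invertible for small $|r|$. A bounded continuous perturbation of a diffeomorphism is proper. By Hadamard's theorem, a proper $C^1$ map of $\R^k$ with everywhere invertible Jacobian is a diffeomorphism. Joint smoothness follows from the inverse function theorem, and the last claim follows from $L'<L$.

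(ii) Differentiate the equations $(G+rh)(u_j,\theta)=v_j$, $j\le k$, implicitly.

(iii) The derivative of $\Theta_H(\bu,\cdot)$ is $J_H^{-1}$, and this map vanishes at $(H(u_j,0))_{j\le k}$, a point of norm at most $\sqrt kL$. This gives the Lipschitz property and boundedness. Before the cutoff is applied, each derivative of $T_H$ is a polynomial in the entries of $J_H^{-1}$ and in derivatives of $H$ of no higher order.
\end{proof}

Under (a3), $D/(\beta-1)\le1$. The unit ball of $C^b([0,1]^D)$ has log covering number at most $Cx^{-D/b}$ at radius $x$ in the supremum norm \citep[Theorem 2.7.1]{vw1996}. Hence $\mathcal T$ has log covering number at most $C/x$ in the $C^1$ norm.

We use three maximal inequalities for $\mathfrak m=\E\sup_{f\in\mathcal F}\sqrt n\,|\Pn f-\E f|$.
\begin{enumerate}
\item[(M1)] If $\mathcal F$ is uniformly bounded and its $L_2$ log covering numbers are at most $C/x$ under every probability measure, then $\mathfrak m\le C$ \citep[Theorem 2.14.1]{vw1996}.
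\item[(M2)] If the $L_2$ log bracketing numbers of $\mathcal F$ are at most $C/x$ and $\bar f$ is an envelope, then $\mathfrak m\le C\|\bar f\|_2^{1/2}$ \citep[Corollary 19.35]{vdv1998}.
\item[(M3)] Under the same bracketing bound, if $\mathcal F$ is uniformly bounded and $\|f\|_2<x_0$ for all its members, then $\mathfrak m\le C(x_0^{1/2}+x_0^{-1}n^{-1/2})$ \citep[Lemma 19.36]{vdv1998}.
\end{enumerate}

\section*{Web Appendix B\quad Proof of Theorem~\ref{thm:id}}

(i) Let $(H,\vartheta)$ be the family and effect of another law with the same observed data. Then $V_s=H(U_s,\vartheta)$ for $s\ge1$. For each $j\le k+1$, the bounded variable $\vartheta=\Theta_H(\bU_{-j},\bV_{-j})$ is a function of $(\theta,\bU_{-j})$. Applying A5 to its coordinates shows that $\vartheta=\phi(\theta)$ almost surely for some measurable $\phi$. The function $H\{u,\phi(\theta)\}-G(u,\theta)$ thus vanishes $Q$-almost everywhere, and hence $Q_t$-almost everywhere. Therefore $H(U_t,\vartheta)=V_t$ almost surely on $\{\lambda>0\}=\{\wt X=\wt x\}$. Since $U_t=\mu_{0t}$ under both laws, the claim follows.

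(ii) By countability, there is an open interval with rational endpoints that, on an event $\mathcal E$ of positive probability, contains $U_0$ and none of $U_1,\ldots,U_k$. Let $h(u)$ be smooth, positive on this interval and zero elsewhere. Then $H=G+rh$ is an effect family, and
\[
\vartheta=\Theta_H(\bU,\bV)=\Theta_G\{\bU,(V_j-rh(U_j))_{j\le k}\}
\]
reproduces the risks in all $k$ trials. Redefine $Y^1$ in source $0$ to be Bernoulli with mean $H(U_0,\vartheta)=V_0+O(r)$. For small $r$, this preserves A1 through A4 and the observed data law. On $\mathcal E$ we have $\vartheta=\theta$, so the treated risk changes by $rh(U_0)$. Hence the effect in the subgroup $\mathcal E$ changes.

(iii) Choose a nonnegative $h\in C_c^\infty$ that vanishes on the support of $Q$ and has $\int h\,dQ_0>0$. Replace $G$ by $G+rh$, keep $\theta$, and redefine $Y^1$ in source $0$ as in (ii). The observed law is unchanged, and $\psi$ changes by $r\int h\,dQ_0$. \qed

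\section*{Web Appendix C\quad Proof of Theorem~\ref{thm:if}}

\textit{Submodels.} Take $h\in C_c^\infty$ and bounded functions $b(X)\in\R^k$ and $f_s(X)$. Replace $(G,\theta,U_s)$ by $(G+rh,\theta+rb,U_s+rf_s)$, and define the treated risks by A4. The derivative of $V_s$ at $r=0$ is $g_sf_s+e_s$, where
\begin{equation}\label{es}
e_s=\dot G_sb+h(U_s,\theta).
\end{equation}
Let $\mu^{(r)}$ be the resulting vector of cell means. Take a bounded $\ell_1(X,S,A)$ with mean zero, and a bounded $\ell_2(O)$ that is orthogonal to $1$ and $Y$ given $(X,S,A)$. Let $P_r$ have density
\[
(1+r\ell_1)\big\{1+(\mu^{(r)}_{AS}-\mu_{AS})(Y-\mu_{AS})/\sigma^2_{AS}+r\ell_2\big\}
\]
with respect to the true law. For small $|r|$, this is a probability law with cell means $\mu^{(r)}$. It extends to a counterfactual law satisfying A1 through A4, by drawing the potential outcomes independently of $A$ given $(X,S)$. The density is $1+r\ell+O(r^2)$ uniformly, and the score $\ell$ and the derivative of $\psi$ are
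\begin{align*}
\ell&=\ell_1+\dot\mu_{AS}(Y-\mu_{AS})/\sigma^2_{AS}+\ell_2,\qquad \dot\mu_{0s}=f_s,\quad\dot\mu_{1s}=g_sf_s+e_s,\\
\dot\psi&=\E\{\kappa B(\tau-\psi)\ell_1\}+\E[\lambda\{(g_t-1)f_t+e_t\}].
\end{align*}
Both are linear in $(h,b,f,\ell_1,\ell_2)$. An influence function is a mean-zero $\Psi\in L_2$ with $\E(\Psi\ell)=\dot\psi$ for all these submodels.

\smallskip\noindent\textit{Part (i).} Every mean-zero $\Psi\in L_2$ has an orthogonal decomposition
\[
\Psi=\Psi_1(X,S,A)+c(X)^\top R+\Psi_2,
\]
where $\Psi_2$ is conditionally orthogonal to $1$ and $Y$. Bounded functions are dense in each component space, because $Y$ is bounded and $\sigma^2_{as}\ge\varepsilon$. Varying $\ell_1$ and $\ell_2$ shows that an influence function has $\Psi_1=\kappa B(\tau-\psi)$ and $\Psi_2=0$. The remaining requirement is
\[
\E(c^\top\dot\mu)=\E[\lambda\{(g_t-1)f_t+e_t\}].
\]
Put $w_s=c_{1s}$ for $s\ge1$ and $w_0=0$. Varying $f_s$ gives $c_{0s}=-g_sw_s+I(s=t)\lambda(g_t-1)$, so $\Psi=\Psi_w$. Varying $b$ gives \eqref{W1}. Varying $h$ gives \eqref{W2} for $h\in C_c^\infty$. This is equivalent to \eqref{W2} for all bounded $h$, since its two sides are integrals against finite signed measures. By linearity, these conditions are also sufficient.

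The efficient influence function is the unique influence function of least variance, and $\Psi_w$ determines $w$. Knowing $\Pr(A=1\mid X,S)$ removes from the tangent space only the functions of $(X,S,A)$ with mean zero given $(X,S)$. As $\Psi_{w^*}$ is orthogonal to these, it lies in the smaller tangent space and remains efficient.

\smallskip\noindent\textit{Part (ii).} If $w$ is balancing, then \eqref{W2} gives $|\int h\,dQ_t|\le\sqrt m\,\|w\|_2\|h\|_{L_2(Q)}$ for bounded $h$. By the Riesz representation theorem, A6 holds. This direction does not use A5.

Conversely, assume A5 and A6. For bounded measurable $b$ and $h$, define $e_s$ by \eqref{es} and put $e=(e_1,\ldots,e_m)$. For $j\le k+1$, the $k$ equations \eqref{es} with $1\le s\le k+1$ and $s\ne j$ give
\[
b=J_G(\bU_{-j},\theta)^{-1}\{e_s-h(U_s,\theta)\}_{s\ne j}.
\]
Thus $b$ is within $C|e|$ of a function of $(\theta,\bU_{-j})$. By A5, $\bar b(\theta)=\E(b\mid\theta)$ satisfies $\|b-\bar b\|_2\le C\|e\|_2$. With $\bar h(u,\theta)=h(u,\theta)+\partial_\theta G(u,\theta)\bar b(\theta)$, we have $e_s=\dot G_s(b-\bar b)+\bar h(U_s,\theta)$ for every $s$. It follows that $\|\bar h\|_{L_2(Q)}\le C\|e\|_2$. By A6,
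\[
|\E(\lambda e_t)|\le C\|b-\bar b\|_2+\Big|\int\bar h\,dQ_t\Big|\le C\|e\|_2.
\]
Hence $e\mapsto\E(\lambda e_t)$ is a well-defined bounded linear functional on a subspace of $L_2^m$. There is therefore a $w\in L_2^m$ with $\E(w^\top e)=\E(\lambda e_t)$ for all $b$ and $h$. These equations are \eqref{W1} and \eqref{W2}.

\smallskip\noindent\textit{Part (iii).} If A6 fails, there is no influence function, so no inequality $|\dot\psi|\le C\|\ell\|_2$ holds over all submodels. By rescaling, some submodel has $\|\ell\|_2<1$ and $|\dot\psi|>2K$. Take $r=n^{-1/2}$. The total variation distance between $P_0^n$ and $P_r^n$ is at most
\[
\Big\{n\int(\sqrt{dP_r}-\sqrt{dP_0})^2\Big\}^{1/2}\to\|\ell\|_2/2<1/2.
\]
Also $\sqrt n|\psi_r-\psi_0|>2K$ for large $n$, so $\wh\psi$ cannot be within $K/\sqrt n$ of both values. The two error probabilities therefore sum to at least $1/2$. \qed

\section*{Web Appendix D\quad Two lemmas on transport maps}

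In this appendix and the next, the conditions of Theorem~\ref{thm:main} hold. Define
\[
|\Delta|_K=\max_{s>k}\sup_{y\in K_s}\{|\Delta(y)|+|\nabla\Delta(y)|\},\qquad \rho_n=n^{-1/4-1/(4\beta)},
\]
and note that $\rho_n=o(\gamma_n)$. Let $\bar R=\E(\wh R\mid X)$, which has entries $(\pi_{as}/\wh\pi_{as})(\mu_{as}-\wh\mu_{as})$. For each of the functions $F=F_*(\cdot\,;T')$ and $F=F_s(\cdot\,;T')$ with $T'\in\mathcal T$, Taylor's theorem and Lemma~\ref{lem:basic}(iii) give
\begin{equation}\label{taylor}
|F(\wh\mu)+\nabla F(\wh\mu)^\top\bar R-F(\mu)|\le C|\wh\mu-\mu|\,(|\wh\mu-\mu|+|\wh\pi-\pi|).
\end{equation}
By (a1), the right side has $L_2$ norm $O_p(\gamma_n^2)$.

The first lemma shows that every retained map is close to the truth at the points seen in the trials.

\begin{lemma}\label{lem:rate}
With probability tending to one, $T\in\wh{\mathcal T}$ and $|T'-T|_K\le\rho_n$ for every $T'\in\wh{\mathcal T}$. For each fixed $h\in C_c^\infty$, also $T_{G+h/\sqrt n}\in\wh{\mathcal T}$ with probability tending to one.
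\end{lemma}

\begin{proof}
Write $\Delta=T'-T$, so that $F_s(\mu;T')=-\Delta(\xi_s)$. Condition on the first sample. Orthants form a Vapnik--Chervonenkis class, and $Z_s(T')$ is bounded and Lipschitz in $T'$ for the $C^1$ norm. Thus (M1) applies to their products. Together with \eqref{taylor}, it gives
\[
\Pn\{I(\wh\xi_s\le y)Z_s(T')\}=-\E\{I(\wh\xi_s\le y)\Delta(\xi_s)\}+O_p(n^{-1/2}),
\]
uniformly in $y$ and $T'\in\mathcal T$. Both membership claims follow, since $T_{G+h/\sqrt n}-T=O(n^{-1/2})$ uniformly by Lemma~\ref{lem:basic}(i).

With probability tending to one, the expectation on the right is also at most $2n^{-1/2}\log n$ in absolute value for all $y$ and all $T'\in\wh{\mathcal T}$. A smooth compactly supported $f$ on $\R^D$ satisfies $f(x)=(-1)^D\int I(x\le y)\,\partial_1\cdots\partial_Df(y)\,dy$. On that event, therefore,
\begin{equation}\label{weak}
|\E\{f(\wh\xi_s)\Delta(\xi_s)\}|\le2n^{-1/2}\log n\int|\partial_1\cdots\partial_Df|.
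\end{equation}

Fix $y\in K_s$ and put $r=n^{-1/(2\beta)}$. Let $p$ be the Taylor polynomial of degree $\beta-1$ of $x\mapsto\Delta(y+rx)$ at zero, and let $|p|$ be the Euclidean norm of its coefficients. Then $|\Delta(y)|+|\nabla\Delta(y)|\le2|p|/r$, and we may assume $p\ne0$. Let $\chi\ge0$ be a fixed smooth function that equals one on the unit ball and vanishes outside the ball of radius two. Define $f$ by $f(y+rx)=p(x)\chi(x)/|p|$. Then $|f|\le C$, $|\nabla f|\le C/r$ and $\int|\partial_1\cdots\partial_Df|\le C$.

The average of $p^2$ over any ball of radius $c_0$ inside the unit ball is at least $|p|^2/C$, by compactness in the center and in $p/|p|$. Condition (a2) and Taylor's theorem therefore give
\[
\E\{f(\xi_s)\Delta(\xi_s)\}\ge r^\nu|p|/C-Cr^\beta.
\]
By \eqref{weak}, the left side is at most $Cn^{-1/2}\log n+Cr^{-1}\|\wh\mu-\mu\|_1|\Delta|_K$. Since $r^\beta=n^{-1/2}$, taking the supremum over $y$ and $s$ yields
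\[
|\Delta|_K\le Cr^{-\nu-1}n^{-1/2}\log n+Cr^{-\nu-2}\|\wh\mu-\mu\|_1|\Delta|_K.
\]
By (a3), $r^{-\nu-2}\le n^{1/4}$. The coefficient of $|\Delta|_K$ on the right is thus $o_p(1)$, and the first term is at most $Crn^{-1/4}\log n=o(\rho_n)$.
\end{proof}

The second lemma carries this closeness to the target, whose values of $\xi_t$ need not lie in any $K_s$. It also shows that balancing weights cancel the error to second order.

\begin{lemma}\label{lem:flat}
Let $H\in\mathcal G$, $\Delta=T_H-T$ and $\rho=|\Delta|_K$. Then
\begin{equation}\label{target}
\E\big[\lambda\{|\Delta(\xi_t)|+|\nabla\Delta(\xi_t)|\}^4\big]\le C\rho^4,
\end{equation}
and all balancing weights $w$ satisfy
\begin{equation}\label{flat}
\Big|\E\Big\{\lambda\Delta(\xi_t)-\sum_{s>k}w_s\Delta(\xi_s)\Big\}\Big|\le C(1+\|w\|_2)\rho^2.
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: an $L_8$ form of A5.} Let $\Pi_j=\E(\cdot\mid\theta,\bU_{-j})$, let $\bar\Pi$ be the average of $\Pi_1,\ldots,\Pi_{k+1}$, and let $\Pi=\E(\cdot\mid\theta)$. The operator $\bar\Pi$ is self-adjoint and positive semidefinite, and $\bar\Pi\Pi=\Pi\bar\Pi=\Pi$. Assumption A5 reads
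\[
\|f-\Pi f\|_2^2\le C_0(k+1)\E\{f(f-\bar\Pi f)\}.
\]
Hence $\bar\Pi^i-\Pi$ has norm at most $\eta^i$ on $L_2$, for some $\eta<1$. Its norm on $L_\infty$ is at most two. By Riesz--Thorin interpolation, its norm on $L_8$ is at most $2\eta^{i/4}$. The identity $f-\Pi f=\sum_{i\ge0}(\bar\Pi^i-\Pi)(f-\bar\Pi f)$ now gives
\begin{equation}\label{L8}
\|f-\Pi f\|_8\le C\max_j\|f-f_j\|_\infty
\end{equation}
for bounded $f$ and any bounded functions $f_j$ of $(\theta,\bU_{-j})$.

\smallskip\noindent\textit{Step 2: the two families nearly agree at the trial points.} Define
\[
\vartheta=\Theta_H(\bU,\bV),\qquad M=J_H(\bU,\vartheta)^{-1}J_G(\bU,\theta).
\]
These variables and $M^{-1}$ are uniformly bounded. For every source $s$, put
\[
d_s=|H(U_s,\vartheta)-G(U_s,\theta)|+|\partial_uH(U_s,\vartheta)-\partial_uG(U_s,\theta)|+|\partial_\theta H(U_s,\vartheta)M-\partial_\theta G(U_s,\theta)|.
\]
Let $l_s=\partial_{\bv}T(\xi_s)$ and $l^H_s=\partial_{\bv}T_H(\xi_s)$. By \eqref{grad}, the three terms of $d_s$ are $|\Delta(\xi_s)|$, $|\partial_u\Delta(\xi_s)|$ and $|(l_s^H-l_s)J_G(\bU,\theta)|$. Thus $d_s\le C\rho$ for $s>k$.

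For $1\le j\le k$, the first and third terms of $d_j$ vanish by construction. For the second term, \eqref{grad} gives
\[
\partial_{u_j}\Delta(\xi_{k+1})=l_{k+1,j}\{g_j-\partial_uH(U_j,\vartheta)\}+(l_{k+1,j}-l^H_{k+1,j})\,\partial_uH(U_j,\vartheta).
\]
By Cramer's rule, $|l_{k+1,j}|=|\det J_G(\bU_{-j},\theta)/\det J_G(\bU,\theta)|$, which is bounded away from zero. We conclude that
\begin{equation}\label{ds}
d_s\le C\rho\quad(1\le s\le m).
\end{equation}
Using \eqref{grad} at $\xi_t$ now gives $|\Delta(\xi_t)|+|\nabla\Delta(\xi_t)|\le C(d_t+\rho)$.

\smallskip\noindent\textit{Step 3: $\vartheta$ and $M$ are nearly functions of $\theta$.} For $j\le k+1$, the variables
\[
\vartheta^{(j)}=\Theta_H(\bU_{-j},\bV_{-j}),\qquad M^{(j)}=J_H(\bU_{-j},\vartheta^{(j)})^{-1}J_G(\bU_{-j},\theta)
\]
are functions of $(\theta,\bU_{-j})$. By \eqref{ds}, $|H(U_i,\vartheta)-V_i|\le C\rho$ for $1\le i\le k+1$. Since $\Theta_H(\bU_{-j},\cdot)$ is Lipschitz, $|\vartheta-\vartheta^{(j)}|\le C\rho$. Again by \eqref{ds}, $|J_H(\bU_{-j},\vartheta)M-J_G(\bU_{-j},\theta)|\le C\rho$, and hence $|M-M^{(j)}|\le C\rho$. Let $\bar\vartheta(\theta)=\Pi\vartheta$, $\bar M(\theta)=\Pi M$ and $z=|\vartheta-\bar\vartheta|+|M-\bar M|$. Then \eqref{L8} gives $\|z\|_8\le C\rho$.

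\smallskip\noindent\textit{Step 4: passage to the target.} Define $\bar d(u,\theta)$ by the formula for $d_s$, with $(U_s,\vartheta,M)$ replaced by $(u,\bar\vartheta(\theta),\bar M(\theta))$. For every source $s$, including the target, $|d_s-\bar d(U_s,\theta)|\le Cz$. By \eqref{ds}, $\int\bar d^8\,dQ\le C\rho^8$. The Cauchy--Schwarz inequality and A6 give $\int\bar d^4\,dQ_t\le C\rho^4$. Therefore $\E(\lambda d_t^4)\le C\rho^4$, which proves \eqref{target}.

\smallskip\noindent\textit{Step 5: cancellation.} Put $h(u,\theta)=H\{u,\bar\vartheta(\theta)\}-G(u,\theta)$ and $b=M^{-1}(\vartheta-\bar\vartheta)$. Both are bounded on the relevant ranges. For every $s$, Taylor's theorem gives
\begin{align*}
\Delta(\xi_s)&=h(U_s,\theta)+\partial_\theta H(U_s,\vartheta)Mb+O(z^2)\\
&=h(U_s,\theta)+\dot G_sb+O(d_sz+z^2).
\end{align*}
Since $\Delta(\xi_s)=0$ for $1\le s\le k$, the sum in \eqref{flat} may be extended to all trials. The terms in $b$ then cancel by \eqref{W1}, and those in $h$ cancel by \eqref{W2}. What remains is at most
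\[
C\,\E\Big\{\lambda(d_tz+z^2)+\sum_{s=1}^m|w_s|(\rho z+z^2)\Big\}\le C(1+\|w\|_2)\rho^2.\qedhere
\]
\end{proof}

\section*{Web Appendix E\quad Proof of Theorem~\ref{thm:main}}

Here $\Pn$ refers to the third sample, and $\|f\|_n^2=\Pn|f|^2$. We work on the event of Lemma~\ref{lem:rate}, intersected with $\{\wh\kappa\le2\kappa\}$. By A3 and (a1),
\[
\wh\lambda+I(\wt X=\wt x)\le C\lambda,\qquad\|\wh\lambda-\lambda\|_2=O_p(\gamma_n).
\]
We abbreviate $F_*(\wh\mu;\wh T)$ and $F_s(\wh\mu;\wh T)$ to $\wh F_*$ and $\wh F_s$, and likewise their gradients. We repeatedly use the following consequence of truncation and Markov's inequality. If $f\in L_2$ is fixed, and $\wh f$ is uniformly bounded, fitted on the first two samples and has $\|\wh f\|_2=o_p(1)$, then $\|f\wh f\|_n=o_p(1)$.

\smallskip\noindent\textit{Step 1: the efficient weights in reduced form.} Condition \eqref{W1} is equivalent to
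\[
w_j=\lambda l_{tj}-\sum_{s>k}w_sl_{sj}\quad(1\le j\le k),\qquad\text{where }l_s=\dot G_sJ_G(\bU,\theta)^{-1}.
\]
We therefore identify $w$ with its free coordinates $(w_s)_{s>k}$. By \eqref{Tdot}, condition \eqref{W2} becomes
\begin{equation}\label{red}
\E\Big\{\lambda\dot T_h(\xi_t)-\sum_{s>k}w_s\dot T_h(\xi_s)\Big\}=0\qquad(h\in C_c^\infty).
\end{equation}
By \eqref{grad}, the influence function \eqref{IF} becomes
\[
\Psi_w=\kappa B(\tau-\psi)+c(w)^\top R,\qquad c(w)=\lambda\nabla F_*(\mu;T)+\sum_{s>k}w_s\nabla F_s(\mu;T).
\]
Its variance is a constant plus $\E\{c(w)^\top\Sigma c(w)\}$, where $\Sigma=\operatorname{diag}(\sigma_{as}^2/\pi_{as})$. Let $\mathcal H$ be the closure in $L_2^{m-k}$ of the linear space $\{(\dot T_h(\xi_s))_{s>k}:h\in C_c^\infty\}$. The solutions of \eqref{red} form the set $w^*+\mathcal H^\perp$. Writing $c^*=c(w^*)$, the first-order condition for $w^*$ is
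\begin{equation}\label{foc}
\zeta:=\big(\nabla F_s(\mu;T)^\top\Sigma c^*\big)_{s>k}\in\mathcal H.
\end{equation}

\smallskip\noindent\textit{Step 2: $w^*$ is feasible.} Let $\mathcal D_n=\{T'-T:T'\in\mathcal T,\ |T'-T|_K\le\rho_n\}$. For $\Delta\in\mathcal D_n$ and every $s$,
\begin{equation}\label{plug}
|\Delta(\wh\xi_s)-\Delta(\xi_s)|\le C|\nabla\Delta(\xi_s)|\,|\wh\mu-\mu|+C|\wh\mu-\mu|^2.
\end{equation}
All bounds in this step are uniform over $\mathcal D_n$.

For $s>k$, \eqref{plug} and the Cauchy--Schwarz inequality give
\[
\Pn\{w_s^*\Delta(\wh\xi_s)\}=\Pn\{w_s^*\Delta(\xi_s)\}+O_p(\gamma_n^2).
\]
The functions $w_s^*\Delta(\xi_s)$ have envelope $\rho_n|w_s^*|$, and a supremum-norm cover of $\mathcal T$ provides brackets for them. By (M2), replacing $\Pn$ by $\E$ on the right costs $O_p(n^{-5/8})$.

For the target term, condition on the first two samples. The functions $\wh\lambda\Delta(\wh\xi_t)$ are uniformly bounded. By \eqref{target}, their $L_2$ norms are at most $C(\rho_n+\|\wh\mu-\mu\|_2)$, which is below $n^{-1/4}$ with probability tending to one. By (M3), replacing $\Pn$ by $\E$ again costs $O_p(n^{-5/8})$. Next, \eqref{target} and \eqref{plug} give
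\[
\E\{\wh\lambda\Delta(\wh\xi_t)\}=\E\{\lambda\Delta(\xi_t)\}+O_p(\gamma_n^2).
\]
Combining these bounds with \eqref{flat},
\[
\sup_{\Delta\in\mathcal D_n}|\Imb(w^*,\Delta)|=O_p(\gamma_n^2+n^{-5/8}+\rho_n^2)=o_p(n^{-1/2}/\log n).
\]
For $T'\in\wh{\mathcal T}$, the function $T'-\wh T$ is a difference of two members of $\mathcal D_n$. Hence the weights $w^*(X_i)$ are feasible in \eqref{prog} with probability tending to one.

The entry of $\wh c(W)$ in cell $(1,s)$ is $W_s$ for $s>k$, and the eigenvalues of $\wh\Sigma$ lie in $[\varepsilon,1/\varepsilon]$. The objective is thus strictly convex and coercive, so $\wh W$ exists and is unique. Comparison with $w^*$ gives $\|\wh W\|_n=O_p(1)$.

\smallskip\noindent\textit{Step 3: $\wh W$ converges to $w^*$.} Fix $h\in C_c^\infty$. By Lemma~\ref{lem:rate}, with probability tending to one the constraint in \eqref{prog} applies to both $T$ and $T_{G+h/\sqrt n}$. Then
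\[
\big|\Imb\{\wh W,\sqrt n(T_{G+h/\sqrt n}-T)\}\big|\le2/\log n.
\]
By Lemma~\ref{lem:basic}(i), $\sqrt n(T_{G+h/\sqrt n}-T)$ converges uniformly to the bounded Lipschitz function $\dot T_h$. Since $\|\wh W\|_n=O_p(1)$,
\[
\Pn\Big\{\lambda\dot T_h(\xi_t)-\sum_{s>k}\wh W_s\dot T_h(\xi_s)\Big\}=o_p(1).
\]
The same holds for $w^*$, by \eqref{red} and the law of large numbers. Subtracting, we obtain $\Pn\{\sum_{s>k}(\wh W_s-w_s^*)\dot T_h(\xi_s)\}=o_p(1)$ for each $h$. By \eqref{foc}, the vectors $(\dot T_h(\xi_s))_{s>k}$ approximate $\zeta$ arbitrarily well in $L_2$. As $\|\wh W-w^*\|_n=O_p(1)$, it follows that
\begin{equation}\label{orth}
\Pn\{(\wh W-w^*)^\top\zeta\}=o_p(1).
\end{equation}

By Lemma~\ref{lem:rate}, \eqref{target} and (a1), the bounded functions $\nabla\wh F_s$, $\wh\lambda\nabla\wh F_*$ and $\wh\Sigma$ converge in $L_2$, in probability, to their true counterparts. Put $\wh\zeta=(\nabla\wh F_s^\top\wh\Sigma\,\wh c(w^*))_{s>k}$. Then $\|\wh c(w^*)-c^*\|_n+\|\wh\zeta-\zeta\|_n=o_p(1)$. Let $q=\wh c(\wh W)-\wh c(w^*)$. The objective at $\wh W$ is no larger than at $w^*$, so expanding the square gives
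\[
\varepsilon\|q\|_n^2\le\Pn(q^\top\wh\Sigma q)\le-2\Pn\{q^\top\wh\Sigma\,\wh c(w^*)\}=-2\Pn\{(\wh W-w^*)^\top\wh\zeta\}.
\]
The right side is $o_p(1)$ by \eqref{orth}. Therefore
\begin{equation}\label{cconv}
\|\wh c(\wh W)-c^*\|_n=o_p(1).
\end{equation}

\smallskip\noindent\textit{Step 4: expansion of the estimator.} By \eqref{target} and (a1), $\|I(\wt X=\wt x)(\wh F_*-\tau)\|_2=O_p(\gamma_n)$. In particular $\Pn\{B(\wh F_*-\psi)\}=o_p(1)$, while $1/\Pn B=\kappa+O_p(n^{-1/2})$. Since $\E(\kappa B\mid X)=\lambda$, Chebyshev's inequality gives $\Pn\{(\kappa B-\lambda)(\wh F_*-\tau)\}=o_p(n^{-1/2})$. Also $\Pn\{(\lambda-\wh\lambda)(\wh F_*-\tau)\}=O_p(\gamma_n^2)$. Hence
\[
\frac{\Pn(B\wh F_*)}{\Pn B}-\psi=\Pn\{\kappa B(\tau-\psi)\}+\Pn\{\wh\lambda(\wh F_*-\tau)\}+o_p(n^{-1/2}).
\]
Substituting in \eqref{est}, we obtain $\wh\psi-\psi=\Pn(\Psi_{w^*})+\mathcal R_1+\mathcal R_2+o_p(n^{-1/2})$, where
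\begin{align*}
\mathcal R_1&=\Pn\Big\{\wh\lambda(\wh F_*+\nabla\wh F_*^\top\bar R-\tau)+\sum_{s>k}\wh W_s(\wh F_s+\nabla\wh F_s^\top\bar R)\Big\},\\
\mathcal R_2&=\Pn\{\wh c(\wh W)^\top(\wh R-\bar R)-c^{*\top}R\}.
\end{align*}

Put $\wh\Delta=\wh T-T$, which is fixed given the first two samples. By \eqref{taylor} and $\|\wh W\|_n=O_p(1)$,
\[
\mathcal R_1=\Pn\Big\{\wh\lambda\wh\Delta(\xi_t)-\sum_{s>k}\wh W_s\wh\Delta(\xi_s)\Big\}+O_p(\gamma_n^2)=\Imb(\wh W,\wh\Delta)+O_p(\gamma_n^2).
\]
The second equality uses \eqref{plug}, \eqref{target} and $|\wh\Delta|_K\le\rho_n$. Because $T\in\wh{\mathcal T}$, the constraint in \eqref{prog} gives $\mathcal R_1=o_p(n^{-1/2})$.

The weights $\wh W$ depend on the third sample only through its covariates. Given those covariates and the first two samples, the summands of $\mathcal R_2$ are independent with mean zero. The conditional variance of $\sqrt n\,\mathcal R_2$ is at most
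\[
C\|\wh c(\wh W)-c^*\|_n^2+C\,\Pn\{|c^*|^2(|\wh\mu-\mu|+|\wh\pi-\pi|)^2\},
\]
which is $o_p(1)$ by \eqref{cconv}. Thus $\mathcal R_2=o_p(n^{-1/2})$, which proves the expansion.

Averaging over the three rotations shows that $\bar\psi-\psi$ is the average of $\Psi_{w^*}$ over all $N$ observations, up to $o_p(N^{-1/2})$. Normality follows from the central limit theorem. An estimator that is asymptotically linear with the efficient influence function is regular and efficient \citep[Lemma 25.23]{vdv1998}. \qed

\section*{Web Appendix F\quad Proofs of Corollaries~\ref{cor:band} and~\ref{cor:cost}}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
The expansions in Theorem~\ref{thm:main} give joint asymptotic normality. Since $\wh R$ is bounded and converges to $R$ in $L_2$, \eqref{cconv} and Step 4 above give $\|\wh\Psi-\Psi_{w^*}\|_n=o_p(1)$ in each rotation. Hence $\wh\Upsilon$ converges in probability to the limiting covariance matrix. Its diagonal is positive, because \eqref{W2} with $h=1$ shows that $w^*\ne0$. The maximum of the absolute standardized limiting coordinates therefore has a continuous distribution function that is strictly increasing on $(0,\infty)$. So $\wh z$ converges to its $(1-\alpha)$-quantile, and the claim follows from Slutsky's theorem.
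\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
(i) With $G$ known, the submodels have $h=0$, and the proof of Theorem~\ref{thm:if}(i) yields \eqref{W1} alone. By minimality, $\Psi_{w^\circ}$ is orthogonal to
\[
\Psi_{w^*}-\Psi_{w^\circ}=\sum_s(w_s^*-w_s^\circ)(R_{1s}-g_sR_{0s}).
\]
The variance of this difference is the stated excess.

(ii) Here $g_s=\dot G_s=1$, so $\E(\Psi_w^2)=\kappa\Var(\theta)+\omega\E(\sum_sw_s^2)$ and $w_s^\circ=1/m$. Let $\varrho_s=(dQ_0/dQ)(U_s,\theta)$, and let $\bar\varrho$ be the average of $\varrho_1,\ldots,\varrho_m$. The laws $Q_0$ and $Q$ have the same marginal for $\theta$, so $\E(\varrho_s\mid\theta)=1$. Consider
\[
w_s=\frac1m+\frac{\varrho_s-\bar\varrho}{m-1}.
\]
These weights sum to one and satisfy $\E(w_s\mid U_s,\theta)=\varrho_s/m$, so they are balancing. They have the form $b(X)+h(U_s,\theta)$ with $b$ and $h$ square integrable. By \eqref{W1} and \eqref{W2}, they are thus orthogonal to every difference of balancing weights, and so $w=w^*$. Finally, conditional independence gives
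\[
\E\sum_s(\varrho_s-\bar\varrho)^2=(m-1)\int(dQ_0/dQ-1)^2\,dQ,
\]
which yields the formula.
\end{proof}

\end{document}
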